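\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BL}{\mathbb{L}}
\newcommand{\BH}{\mathbb{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\st}{\mathrm{st}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Global well-posedness of the isothermal semilinear Euler equation on gas networks with small boundary controls:\\ a threshold at rational rank three}
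\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The isothermal semilinear Euler system is studied on a finite network of pipes with positive friction and at least one pressure-controlled boundary node. Cycles and differences in elevation are allowed. For a steady state, let $d$ be the dimension over $\mathbb Q$ of the span of the lengths of those pipes in which the gas does not move. If $d\leqslant3$, then data close to the steady state in the supremum norm are shown to generate a solution which exists, and stays close to it, for all times. No bound on derivatives and no feedback is needed. The number three cannot be increased. On horizontal trees at rest with rationally independent lengths, in which no junction merely joins two pipes of equal diameter, the largest deviation caused by controls of small amplitude $\kappa$ has exact order $\kappa^{1/2}$, $\kappa^{1/4}$, $1/\log(1/\kappa)$ for one, two, three pipes, and it does not tend to zero with $\kappa$ for four or more pipes.
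\end{abstract}

\noindent{\bf Keywords:} gas networks, semilinear Euler equation, global solutions, input-to-state stability, state constraints, nonlinear capacity, focusing

\section{Introduction}

This paper asks for how long a gas network can be operated with boundary controls of which only the amplitude is known to be small. One pipe is enough to formulate the question. On $(0,L)$, the pressure $p$ and the flux $q$ obey
\begin{equation}\label{one}
\begin{cases}
p_t+c^2q_x=0,\qquad q_t+p_x=-\dfrac{\lambda}{2D}\dfrac{q|q|}{p}-\dfrac{g\sin\alpha}{c^2}\,p,\\[2mm]
(p,q)(0,\cdot)=(p_0,q_0),\qquad p(t,0)=\Phi_1(t),\quad q(t,L)=\Phi_2(t).
\end{cases}
\end{equation}
Here $c$ is the sound speed, $g$ is gravity, and $\lambda,D,\alpha$ are the friction coefficient, diameter and inclination of the pipe. In optimal control one minimizes a cost over $\Phi_1,\Phi_2$, subject to \eqref{one} and to pointwise bounds on $p$ and $q$. The friction term is singular at $p=0$, so it must first be shown that admissible controls produce a state on the whole planning horizon.

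Bongarti and Hinterm\"uller \cite[Theorem 3.5]{BH} proved this on trees for a sufficiently short horizon. Their solutions start from a steady state with positive flux in each pipe, and their controls are bounded in $H^2$ and close to the stationary values in the supremum norm. Longer horizons are reached by semi-global theorems, in which the permitted size of the data depends on the horizon. See \cite[Theorem 1]{GGK} for bounded solutions of a related semilinear model on networks, \cite{GHHH} for continuous solutions on a pipe, and \cite{GU,GHSZ} for the quasilinear equations. Results for all times are known under boundary feedback or dissipativity conditions at the boundary \cite{BCH,GG}, and in energy norms for damped wave systems whose damping does not involve the pressure \cite{EK,EKL}. Periodic solutions on one pipe are studied in \cite{ZB}, for $C^1$ controls and under a contraction condition.

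Two obstacles separate these results from a global version of the theorem in \cite{BH}. First, the node conditions dissipate nothing, and one passage through a junction can almost triple the supremum norm of a wave. This cannot be circumvented by a Sobolev embedding unless derivatives of the controls are bounded. Second, friction has no linear part in a pipe where the gas is at rest. Such \emph{stagnant} pipes occur whenever a consumer is shut off or a loop is balanced.

It turns out that the relevant quantity is the number $d$ of rationally independent lengths among the stagnant pipes. For networks with positive friction and at least one pressure-controlled node, we make two contributions.
\begin{itemize}
\item[(i)] If $d\leqslant3$, smallness of the data in the supremum norm implies existence for all times, with a uniform pointwise bound. The graph may have cycles. For the steady states of \cite{BH} one has $d=0$, and the bound is linear in the data.
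\item[(ii)] On horizontal trees at rest with rationally independent lengths, in which no junction merely joins two pipes of equal diameter, the bounds of (i) have the optimal order for $d=1,2,3$. For $d\geqslant4$, arbitrarily small smooth controls drive the state out of a fixed neighborhood of the equilibrium.
\end{itemize}

Section \ref{setting} describes the state system. Section \ref{results} states the results and explains their mechanism and the origin of the tools. Sections \ref{global} and \ref{sharp} contain the proofs of (i) and (ii), respectively.

\section{The semilinear Euler system on a network with stagnant pipes}\label{setting}

Let $\mathcal G$ be a finite connected directed graph whose $m$ edges (pipes) each have two distinct end points. Pipe $k$ is identified with $[0,L_k]$ and has parameters $D_k>0$, $\lambda_k$, $\alpha_k$. We put $\xi_k(v)=-1$ if it starts at the node $v$, $\xi_k(v)=1$ if it ends there, and $\xi_k(v)=0$ otherwise. Nodes of degree at least two are \emph{junctions}. The other nodes form the boundary, which is split into two sets $\V_p$ and $\V_q$.

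Replacing $(t,q)$ by $(ct,cq)$ normalizes the sound speed. With $\beta_k=\lambda_k/(2D_kc^2)$ and $\gamma_k=g\sin(\alpha_k)/c^2$, the equations on pipe $k$ become
\begin{equation}\label{pde}
p^k_t+q^k_x=0,\qquad q^k_t+p^k_x+\gamma_kp^k=-\beta_k\frac{q^k|q^k|}{p^k}.
\end{equation}
At each junction $v$ we require that
\begin{equation}\label{junction}
p^k(t,v)\text{ is the same for all pipes at }v,\qquad \sum_k\xi_k(v)D_k^2q^k(t,v)=0.
\end{equation}
The control $\Phi=(\Phi_v)$ acts through
\begin{equation}\label{bc}
p(t,v)=\Phi_v(t)\quad(v\in\V_p),\qquad q(t,v)=\Phi_v(t)\quad(v\in\V_q).
\end{equation}
The following hypotheses hold throughout.

\begin{assumption}\label{ass}
All $\lambda_k$ are positive, $\V_p\neq\emptyset$, and there is a continuous function $h$ on the network with $h'=\gamma_k$ on pipe $k$.
\end{assumption}

The last condition says that the inclinations come from an elevation profile. On a tree it is automatic.

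A \emph{steady state} $\bv_\e=(p_\e,q_\e)$ is a time-independent solution of \eqref{pde}--\eqref{junction} with $p_\e>0$ on the closed pipes. Each $q^k_\e$ is then constant. The boundary values of $\bv_\e$ in \eqref{bc} are denoted by $\Phi^\e$.

\begin{definition}
Pipe $k$ is {\bf stagnant} if $q^k_\e=0$ and {\bf flowing} otherwise. The {\bf rank} of $\bv_\e$ is
\[
d=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{L_k:\ q^k_\e=0\}.
\]
We call $\bv_\e$ a {\bf horizontal rest state} if $q^k_\e=0$ and $\alpha_k=0$ for all $k$.
\end{definition}

{\bf Notation.} We write $\BL^2$ and $\BH^1$ for the products over all pipes of $L^2(0,L_k)^2$ and $H^1(0,L_k)^2$, and $\mathbf X_T=C([0,T];\BH^1)\cap C^1([0,T];\BL^2)$. The supremum norm is $\|\cdot\|_\infty$ and the Euclidean norm is $|\cdot|$. The index $k$ is often dropped. Unless stated otherwise, the positive constants $C,c_0,c_1,\dots$, and those hidden in $\lesssim$, depend only on the network and on $\bv_\e$.

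\begin{definition}
Data $(\bv_0,\Phi)$ are {\bf compatible} if $\bv_0=(p_0,q_0)$ is continuous with $p_0>0$ on each closed pipe, $\Phi$ is continuous on $[0,\infty)$, and \eqref{junction}--\eqref{bc} hold at $t=0$. They are {\bf $\kappa$-admissible} if, in addition,
\[
\|\bv_0-\bv_\e\|_\infty\leqslant\kappa,\qquad \sup_{t\geqslant0}|\Phi(t)-\Phi^\e|\leqslant\kappa.
\]
A {\bf solution} on $[0,T]$ is a pair $\bv=(p,q)$, continuous with $p>0$ on each $[0,T]\times[0,L_k]$, which satisfies \eqref{pde} in distributions, \eqref{junction}--\eqref{bc} pointwise, and $\bv(0)=\bv_0$. As in \cite{BH}, it is {\bf classical} if $\bv\in\mathbf X_T$.
\end{definition}

\section{Main results and discussion}\label{results}

We first record the local theory, which is standard.

\begin{proposition}\label{local}
Compatible data have a unique maximal solution, defined on an interval $[0,T_{\max})$. If its values stay in a compact subset of $(0,\infty)\times\R$, then $T_{\max}=\infty$. On bounded time intervals, solutions with values in a fixed such set depend Lipschitz continuously on the data in the supremum norm. If $\bv_0\in\BH^1$ and $\Phi\in H^1_{\rm loc}([0,\infty))$, the solution is classical on $[0,T]$ for each $T<T_{\max}$.
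\end{proposition}

For $0<\mu<1$ define
\[
\omega_0(\mu)=\mu,\quad \omega_1(\mu)=\mu^{1/2},\quad \omega_2(\mu)=\mu^{1/4},\quad \omega_3(\mu)=\frac1{\log(1/\mu)},\quad \omega_d(\mu)=1\ \ (d\geqslant4).
\]

\begin{theorem}[\bf Global well-posedness of the state system]\label{main}
Let Assumption \ref{ass} hold and let $\bv_\e$ be a steady state of rank $d\leqslant3$. There are $\kappa_0\in(0,1/4]$ and $C>0$ such that, for $0<\kappa\leqslant\kappa_0$ and all $\kappa$-admissible data, $T_{\max}=\infty$ and
\begin{equation}\label{gain}
\sup_{t\geqslant0}\|\bv(t)-\bv_\e\|_\infty\leqslant C\omega_d(\mu),\qquad
\mu=\begin{cases}\kappa&\text{if $d=0$ or $\bv_\e$ is a horizontal rest state},\\ \sqrt\kappa&\text{otherwise}.\end{cases}
\end{equation}
If $\bv_0\in\BH^1$ and $\Phi\in H^1_{\rm loc}([0,\infty))$, with norms of any size, then $\bv$ is classical on every $[0,T]$.
\end{theorem}

In particular, a box constraint containing the values of $\bv_\e$ in its interior is respected forever once $\kappa$ is small. For positive friction, the case $d=0$ thus replaces the short horizon of \cite[Theorem 3.5]{BH} by $[0,\infty)$. It also removes the $H^2$ bound, the restriction to trees and the requirement $\bv_0=\bv_\e$. The cases $d=1,2,3$ cover every steady state with at most three stagnant pipes, and every steady state of a network with commensurable lengths.

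\begin{theorem}[\bf Sharpness]\label{lower}
Let Assumption \ref{ass} hold, let $\mathcal G$ be a tree and let $\bv_\e$ be a horizontal rest state. Suppose that $L_1,\dots,L_m$ are rationally independent, so that $d=m$, and that at each junction of degree two the two diameters differ. Fix a boundary node $v_*$. Let $\mathcal U_\kappa$ be the set of controls for which $\Phi-\Phi^\e$ belongs to $C_c^\infty(0,\infty)$, is bounded by $\kappa$, and vanishes at all nodes except $v_*$. Take $\bv_0=\bv_\e$.
\begin{itemize}
\item[\bf(i)] There is $c_0>0$ such that, for every $\kappa\in(0,1/4]$, some $\Phi\in\mathcal U_\kappa$ gives
\[
\|\bv(t)-\bv_\e\|_\infty\geqslant c_0\,\omega_m(\kappa)\quad\text{at some time }t<T_{\max}.
\]
\item[\bf(ii)] Let $m\geqslant4$ and let $\K\subset(0,\infty)\times\R$ be compact. There is $\lambda_\K>0$ such that, if all $\lambda_k\leqslant\lambda_\K$, then for every $\kappa>0$ some $\Phi\in\mathcal U_\kappa$ makes $\bv$ take a value outside $\K$.
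\end{itemize}
\end{theorem}

On these trees, therefore, the worst deviation tends to zero with $\kappa$ if and only if there are at most three pipes. A star with lengths $1,\sqrt2,\sqrt3,\sqrt5$ is a counterexample, however large the friction.

The threshold arises as follows. The value at a node at time $t$ is assembled from pulses that passed through nodes at the times $t-\sum n_kL_k$. For paths in the stagnant pipes, about $N^d$ such times lie within distance $N$ of $t$. Junctions conserve the sum of the squares of the pulse heights, while friction removes their cubes. The worst concentration is then governed by the $3$-capacity of a point in $\Z^d$, which vanishes exactly for $d\leqslant3$.

Several ingredients are borrowed. Energies weighted by the steady state are common in boundary stabilization \cite{BC}. The reduction of waves on networks to difference equations indexed by a lattice is developed in \cite{CMS}, and the polynomial growth of the number of pulses is studied in \cite{CS}. Lemma \ref{capacity} adapts the nonlinear capacity method of Mitidieri and Pohozaev \cite{MP}. Section \ref{sharp} uses the secular manifold of Barra and Gaspard \cite{BG}, whose Gauss map was studied by Colin de Verdi\`ere \cite{CdV}, and a parametrization of trajectories in the spirit of flatness \cite{MRFR}. The closest analogue of the threshold known to us is the competition between focusing and nonlinear absorption for dissipative waves in $\R^d$, analyzed by Joly, M\'etivier and Rauch \cite{JMR}.

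\begin{remark}
We do not claim that $d\leqslant3$ is necessary on every network, or that the powers in \eqref{gain} are optimal when $\mu=\sqrt\kappa$. Theorem \ref{lower} shows that pointwise bounds fail; it does not assert that $T_{\max}<\infty$. Its controls are long trains of narrow pulses with no uniform $H^2$ bound, so it does not conflict with \cite{BH}.
\end{remark}

\begin{remark}
The local theorem in \cite{BH} allows $\lambda_k=0$, but Theorem \ref{main} cannot. On one horizontal frictionless pipe, the wave emitted at the inlet satisfies $y(t)=-y(t-2L)+B\varphi(t)$, where $\varphi$ is the perturbation of the inlet pressure, the outlet flux is fixed, and $B\ne0$; see \eqref{scatter}. It grows linearly for $\varphi(t)=\kappa\sin(\pi t/(2L))$.
\end{remark}

The tracking problem of \cite{BH} can now be posed on every horizon with the same control amplitude.

\begin{corollary}[\bf Optimal controls on any horizon]
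In the setting of Theorem \ref{main}, let $T,\sigma>0$, $\bv_0=\bv_\e$ and $\bv_{\rm d}\in L^2(0,T;\BL^2)$. Let $\mathbb U^{\rm ad}\ni\Phi^\e$ be a closed convex set of $H^2(0,T)$ controls with $\Phi(0)=\Phi^\e$ and $|\Phi-\Phi^\e|\leqslant\kappa_0$. Then
\[
\tfrac12\|\bv-\bv_{\rm d}\|^2_{L^2(0,T;\BL^2)}+\tfrac\sigma2\|\Phi-\Phi^\e\|_{H^2(0,T)}^2
\]
attains its minimum over $\mathbb U^{\rm ad}$, under any closed pointwise state constraints that $\bv_\e$ satisfies.
\end{corollary}
\begin{proof}
Extend the controls by constants beyond $T$. The proof of Theorem \ref{main} gives states with values in one compact subset of $(0,\infty)\times\R$. The control $\Phi^\e$ is feasible. A minimizing sequence has a subsequence converging weakly in $H^2$, hence uniformly. By Proposition \ref{local} the states converge uniformly. The limit is thus feasible, and it is optimal by weak lower semicontinuity.
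\end{proof}

\section{Global well-posedness of the state system}\label{global}

The proof has three steps: a bound in $\BL^2$ that is uniform in time, a difference inequality for the values at the nodes, and a capacity estimate for that inequality. We begin by choosing variables.

Put $P=p-p_\e$, $Q=q-q_\e$, $\varphi=\Phi-\Phi^\e$ and $\rho=p_\e e^{2h}$. The weight $\rho$ is positive and continuous on the network. The stationary equation gives $\rho'/\rho=\gamma-\beta q_\e|q_\e|/p_\e^2$. Since $1/p-1/p_\e=-P/p_\e^2+P^2/(pp_\e^2)$, system \eqref{pde} is equivalent to
\begin{equation}\label{PQ}
P_t+Q_x=0,\qquad Q_t+\rho^{-1}(\rho P)_x=-\delta Q-G,
\end{equation}
where
\[
\delta=\frac\beta p\,\frac{q|q|-q_\e|q_\e|}{q-q_\e},\qquad G=\frac{\beta q_\e|q_\e|}{pp_\e^2}P^2,
\]
and $\delta=2\beta|q_\e|/p$ when $q=q_\e$. Note that $G=0$ on stagnant pipes and that
\begin{equation}\label{delta}
\frac{\beta}{2p}(|q|+|q_\e|)\leqslant\delta\leqslant\frac\beta p(|q|+|q_\e|).
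\end{equation}

An \emph{arc} $a$ is a pipe $k=k(a)$ with a direction $\varsigma_a=\pm1$. The opposite arc is $\bar a$, and $L_a=L_k$. On $a$ we use the coordinate $s=x$ if $\varsigma_a=1$ and $s=L_k-x$ otherwise. Set
\[
R_a=D_k\sqrt\rho\,(P+\varsigma_aQ),\qquad b=\frac{\rho'}{2\rho}.
\]
Then \eqref{PQ} becomes
\begin{equation}\label{R}
(\partial_t+\partial_s)R_a=f_a(R):=-\frac\delta2(R_a-R_{\bar a})-\varsigma_a\big(bR_{\bar a}+D_k\sqrt\rho\,G\big),
\end{equation}
with $R_{\bar a}$ evaluated at the same physical point. Let $y_a(t)$ and $z_a(t)$ be the values of $R_a$ at $s=0$ and $s=L_a$, that is, the emitted and the received wave. If the waves at a node $v$ are labeled by their pipes, \eqref{junction}--\eqref{bc} read
\begin{equation}\label{scatter}
y_k=\begin{cases}
-z_k+2D_k\sum_jD_jz_j\big/\sum_jD_j^2&\text{at a junction},\\
-z_k+2D_k\sqrt\rho\,\varphi_v&\text{for }v\in\V_p,\\
z_k-2\xi_k(v)D_k\sqrt\rho\,\varphi_v&\text{for }v\in\V_q,
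\end{cases}
\end{equation}
the sums being over the pipes at $v$. Thus $y=Sz+B\varphi$ with a real \emph{orthogonal} $2m\times2m$ matrix $S$, and
\begin{equation}\label{flux}
\big||y|^2-|z|^2\big|\lesssim|\varphi|(|z|+|\varphi|).
\end{equation}
We write $E(t)=\sum_a\int_0^{L_a}R_a(t,s)^2\,ds$.

\subsection{Linear analysis}

\begin{lemma}\label{linear}
For square integrable data $R^0,\varphi,f$, the problem
\[
(\partial_t+\partial_s)R_a=f_a,\qquad y=Sz+B\varphi,\qquad R(0)=R^0
\]
has a unique solution along characteristics $R\in C([0,T];\BL^2)$. It satisfies
\begin{gather}
E(t_1)-E(t_0)=\int_{t_0}^{t_1}\big(|y|^2-|z|^2+2(R,f)_{\BL^2}\big)\,dt,\label{identity}\\
E(t)+\int_0^t(|y|^2+|z|^2)\leqslant C_T\Big(E(0)+\int_0^t\big(|\varphi|^2+\|f\|_{\BL^2}^2\big)\Big).\label{L2}
\end{gather}
If the data are continuous and the node condition holds at $t=0$, then $R$ is continuous and
\begin{equation}\label{Linf}
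\|R(t)\|_\infty\leqslant C_T\Big(\|R^0\|_\infty+\|\varphi\|_\infty+\int_0^t\|f(\tau)\|_\infty\,d\tau\Big).
\end{equation}
If moreover $R^0\in\BH^1$, $\varphi\in H^1(0,T)$ and $f\in H^1(0,T;\BL^2)$, then $R\in\mathbf X_T$.
\end{lemma}
\begin{proof}
For $t\leqslant\min_kL_k$ we have
\[
R_a(t,s)=\int_{(t-s)_+}^tf_a(\tau,s-t+\tau)\,d\tau+\begin{cases}R^0_a(s-t),&s\geqslant t,\\ y_a(t-s),&s<t.\end{cases}
\]
The first case determines $z$, hence $y$, hence the second case. Existence, uniqueness, continuity, \eqref{L2} and \eqref{Linf} follow from this formula and finitely many repetitions. Integrating $(\partial_t+\partial_s)R_a^2=2R_af_a$ gives \eqref{identity}. For the last claim, let $\tilde R$ be the solution with data $f(0)-\partial_sR^0$, $\varphi'$, $f_t$. Then $R^0+\int_0^t\tilde R$ solves the original problem and so equals $R$. Therefore $R_t$ and $R_s=f-R_t$ belong to $C([0,T];\BL^2)$.
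\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
The source in \eqref{R} is locally Lipschitz in $R$ where $p>0$. Modify it outside a compact subset of this region so that it becomes globally Lipschitz. By \eqref{Linf}, Picard iteration and Gr\"onwall's inequality, the modified problem has a unique global continuous solution, with Lipschitz dependence on the data. Exhausting the region by compact sets proves all claims but the last.

For $H^1$ data, $\|R(\epsilon)-R^0\|_{\BL^2}=O(\epsilon)$ as $\epsilon\downarrow0$. Indeed, the linear solution with $f=0$ lies in $\mathbf X_T$, and the remainder is $O(\epsilon)$ by \eqref{Linf}. Apply \eqref{L2} and Gr\"onwall's inequality to $R(\cdot+\epsilon)-R$. This shows that $R$, and hence $f(R)$, is Lipschitz from $[0,T]$ to $\BL^2$. Lemma \ref{linear} now gives $R\in\mathbf X_T$.
\end{proof}

The next lemma uses only the linear growth of the source. Its last estimate says that a pulse feels the oncoming wave only through the energy of that wave.

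\begin{lemma}\label{trace}
Let a solution on $[0,T]$ take values in a compact set $\K\subset(0,\infty)\times\R$. Suppose that $\|\varphi\|_{L^2(t_0,t_1)}\leqslant\varphi_*$ for all intervals $[t_0,t_1]\subset[0,T]$ of length at most one. Then, on these intervals and with constants depending also on $\K$,
\begin{equation}\label{twosided}
E(t_1)+\int_{t_0}^{t_1}(|y|^2+|z|^2)\lesssim E(t_0)+\varphi_*^2,\qquad E(t_0)\lesssim E(t_1)+\varphi_*^2.
\end{equation}
Along every characteristic segment $\mathcal C$ of an arc $a$ in $[0,T]\times[0,L_a]$,
\begin{equation}\label{cross}
\int_{\mathcal C}R_{\bar a}^2\,dt\lesssim\sup_{[0,T]}E+\varphi_*^2.
\end{equation}
\end{lemma}
\begin{proof}
We have $|f_a(R)|\lesssim|R_a|+|R_{\bar a}|$. The first estimate follows from \eqref{L2} and Gr\"onwall's inequality. Combined with \eqref{flux} and \eqref{identity}, it gives
\[
E(t)\leqslant E(t_1)+C\varphi_*\big(E(t_0)^{1/2}+\varphi_*\big)+C\int_t^{t_1}E\qquad(t_0\leqslant t\leqslant t_1).
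\]
The inequalities of Gr\"onwall and Young yield the second estimate.

In the coordinate of $\bar a$, the segment $\mathcal C$ has the form $s=s_0-t$. Follow the characteristic of $\bar a$ backwards from $(t,s_0-t)$. It reaches $s=0$ at time $2t-s_0$, or the initial line at $s=s_0-2t$. These characteristics are disjoint and lie in a time interval $J\subset[0,T]$ of length at most $2L_a$. Integration along them gives
\[
\int_{\mathcal C}R_{\bar a}^2\,dt\lesssim E(0)+\int_J\big(|y|^2+\|f(R)\|^2_{\BL^2}\big),
\]
and \eqref{cross} follows from \eqref{twosided}.
\end{proof}

\subsection{Semilinear analysis}

Fix $\kappa$-admissible data with $\kappa\leqslant1/4$, and a time $T<T_{\max}$ such that
\begin{equation}\label{boot}
\|R(t)\|_\infty\leqslant r\qquad(0\leqslant t\leqslant T).
\end{equation}
Here $r\in(0,1]$ is so small that \eqref{boot} implies $p\geqslant p_\e/2$. It will be decreased finitely many times, depending only on the network and $\bv_\e$. No constant below depends on $r$, $\kappa$ or $T$. Let $\ell=2$ if $d=0$ and $\ell=3$ otherwise, and let $\ell'=\ell/(\ell-1)$.

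We use Ne\v cas' inequality \cite[Chapter I, \S2]{GR}: if $O$ is a bounded connected Lipschitz domain and $u\in L^2(O)$ has mean $\bar u$, then $\|u-\bar u\|_{L^2(O)}\leqslant C_O\|\nabla u\|_{H^{-1}(O)}$.

\begin{lemma}[\bf Energy bound]\label{energy}
On $[0,T]$ we have $E\lesssim\kappa^2$ if $d=0$, and $E\lesssim\kappa$ otherwise.
\end{lemma}
\begin{proof}
Let $I=(n,n+1)\subset(0,T)$ with $n\in\N_0$. Denote by $\|\cdot\|_k$ the norm of $L^2(I\times(0,L_k))$. The corresponding norms over all pipes, the flowing pipes and the stagnant pipes are $\|\cdot\|$, $\|\cdot\|_\fl$ and $\|\cdot\|_\st$. Put $\Theta=\|Q\|\lesssim r$.

\emph{Step 1: the pressure.} By \eqref{PQ}, $u=\rho P$ satisfies $u_t=-(\rho Q)_x+\rho'Q$ and $u_x=-(\rho Q)_t-\rho(\delta Q+G)$. If $\bar u_k$ is its mean on $I\times(0,L_k)$, Ne\v cas' inequality gives
\begin{equation}\label{necas}
\|u-\bar u_k\|_k\lesssim\|Q\|_k+\|G\|_k.
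\end{equation}
Let $\chi\in C_c^\infty(I)$ be a translate of a fixed function with integral one, and let $U=\int_I\chi u\,dt$. Then $U$ is continuous on the network, $|U|\lesssim\kappa$ on $\V_p$, and $U'=\rho\int_I(\chi'Q-\chi(\delta Q+G))\,dt$ on each pipe. Connectedness gives $\|U\|_\infty\lesssim\kappa+\Theta+\|G\|$. The mean of $U$ on pipe $k$ differs from $\bar u_k$ by at most $C\|u-\bar u_k\|_k$. Hence $\|P\|\lesssim\kappa+\Theta+\|G\|$. The term $\|G\|\lesssim r\|P\|$ can be absorbed. Using also \eqref{twosided}, we obtain
\begin{equation}\label{obs}
\|P\|\lesssim\kappa+\Theta,\qquad E(n)\lesssim\int_IE+\kappa^2\lesssim\kappa^2+\Theta^2.
\end{equation}

\emph{Step 2: the remainder.} Since $|G|\lesssim(u-\bar u_k)^2+\bar u_k^2$, \eqref{necas} gives
\[
\|G\|_k\lesssim r\|u-\bar u_k\|_k+\|P\|_k^2\lesssim r\|Q\|_k+r\|G\|_k+\|P\|_k^2.
\]
For small $r$ it follows that $\|G\|_\fl\lesssim r\|Q\|_\fl+\kappa^2+\Theta^2$.

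\emph{Step 3: dissipation.} The terms with $b$ cancel in $(R,f(R))_{\BL^2}$, so that
\[
(R,f(R))_{\BL^2}=-2\sum_kD_k^2\int_0^{L_k}\rho\,(\delta Q^2+QG)\,dx.
\]
By \eqref{delta}, $\delta\gtrsim1$ on flowing pipes and $\delta\gtrsim|Q|$ on stagnant ones. By \eqref{flux}, \eqref{twosided} and \eqref{obs}, the node terms in \eqref{identity} contribute at most $C\kappa(\kappa+\Theta)$. The inequalities of H\"older and Young now give, for small $r$,
\begin{align*}
E(n+1)-E(n)&\leqslant-2c_1\big(\|Q\|_\fl^2+\|Q\|_\st^3\big)+C\|Q\|_\fl\|G\|_\fl+C\kappa(\kappa+\Theta)\\
&\leqslant-c_1\big(\|Q\|_\fl^2+\|Q\|_\st^3\big)+C\Theta^4+C\kappa(\kappa+\Theta).
\end{align*}
We have $\|Q\|_\fl^2+\|Q\|_\st^3\gtrsim\Theta^\ell$ and $\Theta^4\lesssim r\Theta^\ell$. Another use of Young's inequality and \eqref{obs} yields
\[
E(n+1)\leqslant E(n)-c_2E(n)^{\ell/2}+C\kappa^{\ell'}.
\]
So $E(n+1)\leqslant E(n)$ whenever $E(n)$ exceeds a fixed multiple of $\kappa^{2/(\ell-1)}$. In any case the increase is at most $C\kappa^{\ell'}\leqslant C\kappa^{2/(\ell-1)}$. Since $E(0)\lesssim\kappa^2$, induction gives $E(n)\lesssim\kappa^{2/(\ell-1)}$. Estimate \eqref{twosided} covers the remaining times.
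\end{proof}

Let $\mu$ be as in \eqref{gain}. Put $\ell_a=2$ on flowing arcs and $\ell_a=3$ on stagnant arcs, and extend $y$ by zero to $t<0$.

\begin{lemma}[\bf Difference inequality]\label{difference}
We have $\sup_{[0,T]}\|R\|_\infty\leqslant\sup_{[0,T]}|y|+C\mu$. Moreover, there is $c_3\in(0,1)$ such that for all $t\leqslant T$
\begin{equation}\label{key}
\sum_ay_a(t)^2\leqslant\sum_a\Big(y_a(t-L_a)^2-c_3|y_a(t-L_a)|^{\ell_a}\Big)+C\mu^{\ell'}.
\end{equation}
\end{lemma}
\begin{proof}
Along a characteristic of $a$, the function $Z=|R_a|$ satisfies $Z'=\sgn(R_a)f_a(R)$ almost everywhere. On a flowing arc, $\delta\gtrsim1$ and $|G|\lesssim r(Z+|R_{\bar a}|)$. For small $r$ this gives
\[
Z'\leqslant-c_4Z+C|R_{\bar a}|.
\]
On a stagnant arc, $G=0$ and $\delta$ is comparable to $|R_a-R_{\bar a}|$. Distinguishing the cases $|R_{\bar a}|\leqslant Z/2$ and $|R_{\bar a}|>Z/2$, we find
\[
Z'\leqslant-c_4Z^2+CR_{\bar a}^2+|b||R_{\bar a}|.
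\]
For a horizontal rest state there are no flowing arcs and $b=0$. Hence \eqref{cross} and Lemma \ref{energy} show in every case of \eqref{gain} that
\[
Z'\leqslant-c_4Z^{\ell_a-1}+F,\qquad F\geqslant0,\qquad\int F\,dt\lesssim\mu.
\]
Each characteristic starts at a node or on the initial line, where $Z\lesssim\kappa\leqslant\mu$. This proves the first claim.

Let $\tilde Z$ be $Z$ minus the integral of $F$ from the start of the characteristic. Then $\tilde Z'\leqslant-c_4(\tilde Z_+)^{\ell_a-1}$. Write $Y=|y_a(t-L_a)|\leqslant1$. For $t\geqslant L_a$, comparison with the corresponding differential equation bounds the final value of $\tilde Z$ by $e^{-c_4L_a}Y$ or by $Y/(1+c_4L_aY)$, respectively. Thus, for some $c_5\in(0,1)$,
\[
|z_a(t)|\leqslant Y-c_5Y^{\ell_a-1}+C\mu,\qquad\text{and so}\qquad z_a(t)^2\leqslant Y^2-c_5Y^{\ell_a}+C\mu(Y+\mu).
\]
These bounds also hold for $0\leqslant t<L_a$, where $Y=0$. Sum over $a$ and use \eqref{flux}, whose error is again bounded by terms $C\mu(Y+\mu)$. Young's inequality gives \eqref{key} with $c_3=c_5/2$. For $t<0$ there is nothing to prove.
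\end{proof}

The hypothesis $d\leqslant3$ enters only in the following lemma.

\begin{lemma}[\bf Capacity estimate]\label{capacity}
Let $d\leqslant3$ and $0<\mu\leqslant1/2$. If $y$ vanishes for $t<0$ and satisfies \eqref{key} for $t\leqslant T$, then $|y(t)|\lesssim\omega_d(\mu)$ for $t\leqslant T$.
\end{lemma}
\begin{proof}
\emph{Step 1: elimination of the flowing pipes.} Let $\vartheta=1-c_3/2$. Let $\nu=(\nu_k)$ run through the families of nonnegative integers indexed by the flowing pipes, and let $\pi(\nu)$ be the probability weights proportional to $\vartheta^{\sum\nu_k}$. Define
\[
Y_a(t)=\sum_\nu\pi(\nu)\,y_a\Big(t-\sum_k\nu_kL_k\Big)^2\ \geqslant\ \pi(0)\,y_a(t)^2.
\]
If there are no flowing pipes, this means $Y_a=y_a^2$. On a flowing arc, $\vartheta Y_a(t-L_a)\leqslant Y_a(t)$. Since $1-c_3\leqslant\vartheta^2$, it follows that $(1-c_3)Y_a(t-L_a)\leqslant\vartheta Y_a(t)$. Average \eqref{key} with the weights $\pi$ and apply Jensen's inequality to the cubes. The result is
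\begin{equation}\label{averaged}
\frac{c_3}2\sum_{a\ \fl}Y_a(t)+\sum_{a\ \st}Y_a(t)\leqslant\sum_{a\ \st}\big(Y_a-c_3Y_a^{3/2}\big)(t-L_a)+C\mu^{\ell'},
\end{equation}
where the sums run over flowing or stagnant arcs. For $d=0$ this is the claim.

\emph{Step 2: counting.} Let $d\geqslant1$, and let $\Gamma\subset[0,\infty)$ be the set of all combinations of stagnant lengths with coefficients in $\N_0$. These lengths generate a free abelian group of rank $d$. In a fixed basis of this group, an element of $\Gamma\cap[j,j+1)$ has integer coordinates of size $O(1+j)$. Once $d-1$ coordinates are chosen, there are $O(1)$ possibilities for the last one. Therefore
\begin{equation}\label{count}
\#\big(\Gamma\cap[j,j+1)\big)\lesssim(1+j)^{d-1}.
\end{equation}

\emph{Step 3: test functions.} Let $\psi:[0,\infty)\to[0,1]$ be nonincreasing, with bounded support and $\psi(0)=1$. Multiply \eqref{averaged} at time $t-\tau$ by $\psi(\tau)^3$ and sum over $\tau\in\Gamma$. For a stagnant arc, $\tau\mapsto\tau+L_a$ maps $\Gamma$ injectively into $\Gamma\setminus\{0\}$. With $Y_{a,\tau}=Y_a(t-\tau-L_a)$, the left-hand side is thus at least
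\[
\frac{c_3}2\sum_aY_a(t)+\sum_{a\ \st}\sum_{\tau\in\Gamma}\psi(\tau+L_a)^3Y_{a,\tau}.
\]
Move the double sum to the right. By Young's inequality,
\begin{align*}
\big(\psi(\tau)^3-\psi(\tau+L_a)^3\big)Y_{a,\tau}&\leqslant3\big(\psi(\tau)-\psi(\tau+L_a)\big)\psi(\tau)^2Y_{a,\tau}\\
&\leqslant c_3\psi(\tau)^3Y_{a,\tau}^{3/2}+C\big(\psi(\tau)-\psi(\tau+L_a)\big)^3.
\end{align*}
The first term cancels against the dissipation. With $\bar L=\max_kL_k$ we arrive at
\begin{equation}\label{cap}
|y(t)|^2\lesssim\sum_{\tau\in\Gamma}\big(\psi(\tau)-\psi(\tau+\bar L)\big)^3+\mu^{3/2}\sum_{\tau\in\Gamma}\psi(\tau)^3.
\end{equation}

For $d=1,2$ take $\psi(\tau)=(1-\tau/N)_+$ with $N=\mu^{-1/2}$. By \eqref{count},
\[
|y(t)|^2\lesssim N^{d-3}+\mu^{3/2}N^d=2\mu^{(3-d)/2}=2\omega_d(\mu)^2.
\]
For $d=3$ take $\psi(\tau)=(1-\log(1+\tau)/\log N)_+$ with $N=\mu^{-1/4}$. The differences in \eqref{cap} are at most $\bar L/((1+\tau)\log N)$ and vanish for $\tau\geqslant N$. Hence
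\[
|y(t)|^2\lesssim\frac1{(\log N)^3}\sum_{0\leqslant j\leqslant N}\frac1{1+j}+\mu^{3/4}\lesssim\omega_3(\mu)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $r$ so that the preceding lemmas apply. Since $\mu\leqslant\omega_d(\mu)$, they show that \eqref{boot} implies $\|R(t)\|_\infty\leqslant C\omega_d(\mu)$ on $[0,T]$, with $C$ independent of $T$. Choose $\kappa_0$ so small that both this bound and $\|R(0)\|_\infty$ are at most $r/2$ for $\kappa\leqslant\kappa_0$. The continuous function $\|R(t)\|_\infty$ then cannot reach $r$ on $[0,T_{\max})$. So the solution stays in a fixed compact subset of $(0,\infty)\times\R$ and satisfies \eqref{gain}. Proposition \ref{local} gives $T_{\max}=\infty$ and the regularity.
\end{proof}

\section{Sharpness of the threshold}\label{sharp}

We now work under the hypotheses of Theorem \ref{lower}. We first construct a pattern of pulses that focuses in the absence of friction, and then estimate how much of it friction destroys.

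\subsection{Focusing waves}

For $\zeta=(\zeta_1,\dots,\zeta_m)$ put
\[
M(\zeta)=I-S\operatorname{diag}(\zeta_{k(a)}),\qquad\Delta(\zeta)=\det M(\zeta).
\]
Let $\mathbf b$ be the column of $B$ belonging to $v_*$. It has exactly one nonzero entry. For $\theta\in\R^m$ we write $e^{i\theta}=(e^{i\theta_k})_k$.

\begin{lemma}\label{curved}
There is $\theta^0\in\R^m$ with $\Delta(e^{i\theta^0})=0$ and $\adj M(e^{i\theta^0})\mathbf b\neq0$. If $m\geqslant2$, it can be chosen so that, near $\theta^0$, the set $\Sigma=\{\theta:\Delta(e^{i\theta})=0\}$ is a smooth hypersurface with nonzero Gaussian curvature.
\end{lemma}
\begin{proof}
\emph{Step 1: standing waves.} Suppose we are given amplitudes $r_k>0$, and angles $\psi_{k,v}$ at both ends $v$ of each pipe $k$, with the following properties. The angle is $\pi/2$ for $v\in\V_p$ and $0$ for $v\in\V_q$. At each junction,
\begin{equation}\label{standing}
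r_ke^{i\psi_{k,v}}=P_v+iJ_{k,v},\qquad P_v>0,\qquad J_{k,v}\in\R,\qquad\sum_kD_k^2J_{k,v}=0.
\end{equation}
For pipe $k$ with ends $v,v'$, put $\theta_k=\psi_{k,v}+\psi_{k,v'}$, and put $W_a=D_kr_ke^{-i\psi_{k,v}}$ on the arc $a$ from $v$ to $v'$. Then $e^{i\theta_k}W_a=D_kr_ke^{i\psi_{k,v'}}$, and \eqref{scatter} shows that $M(e^{i\theta})W=0$.

\emph{Step 2: an open set of amplitudes occurs.} At a junction, let $k_0$ be a pipe of smallest diameter, and let $\mathcal S$ be the sum of $D_k^2$ over the other pipes there. The hypothesis on junctions of degree two ensures that $\mathcal S>D_{k_0}^2$. Take $P_v=1$, $J_{k_0,v}=-\mathcal S$, and $J_{k,v}=D_{k_0}^2$ for $k\ne k_0$. Then
\[
\sum_kD_k^2J_{k,v}=0,\qquad\sum_k\frac{D_k^2}{J_{k,v}}=\frac{\mathcal S}{D_{k_0}^2}-\frac{D_{k_0}^2}{\mathcal S}\neq0.
\]
Both properties survive multiplication of $P_v$ and the $J_{k,v}$ by a common positive factor. Moving through the tree away from $v_*$, choose these factors so that $|P_v+iJ_{k,v}|$ is the same at both ends of every pipe between two junctions. This gives a solution of \eqref{standing} with amplitudes $r^0$, and a point $\theta^0$. If $m=1$, simply take $r^0=1$.

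For $r$ near $r^0$, consider at each junction the equation
\[
\sum_kD_k^2\sgn(J_{k,v})\sqrt{r_k^2-P^2}=0.
\]
At $(r^0,P_v)$ its derivative in $P$ is $-P_v\sum_kD_k^2/J_{k,v}\ne0$. By the implicit function theorem, \eqref{standing} has a solution depending smoothly on $r$. We obtain a smooth map $r\mapsto\theta(r)\in\Sigma$ with $\theta(r^0)=\theta^0$.

\emph{Step 3: the kernel of $M(e^{i\theta^0})$ is spanned by $W$.} Let $W'$ be in the kernel. Its two components on a pipe are determined by the emitted and received values $y'_k,z'_k$ at either end. At a boundary node these satisfy one linear relation, so $W'$ is a multiple of $W$ on the adjacent pipe. At a junction, \eqref{scatter} gives a number $P_v'$ with
\[
y'_k+z'_k=2D_kP'_v,\qquad\sum_kD_k(z'_k-y'_k)=0.
\]
Suppose $W'$ is a multiple of $W$ on each pipe at $v$ but one. All these factors equal $P'_v/P_v$, and the two relations force the same factor on the remaining pipe. Induction from the boundary towards $v_*$ proves the claim.

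The matrix $U(\theta)=S\operatorname{diag}(e^{i\theta_{k(a)}})$ is unitary, so $1$ is a simple eigenvalue of $U(\theta^0)$. Hence $\adj M(e^{i\theta^0})$ is a nonzero multiple of $WW^*$. No component of $W$ vanishes, and so $\adj M(e^{i\theta^0})\mathbf b\ne0$.

\emph{Step 4: curvature.} Near $\theta^0$, the simple eigenvalue continues smoothly as $e^{i\Lambda(\theta)}$ with $\Lambda(\theta^0)=0$, and $\Sigma=\{\Lambda=0\}$ there. If $\Pi_k$ projects onto the two arcs of pipe $k$, then $\partial_kU=iU\Pi_k$. The formula for the derivative of a simple eigenvalue gives
\[
\partial_k\Lambda(\theta(r))=\frac{|\Pi_kW|^2}{|W|^2}=\frac{D_k^2r_k^2}{\sum_jD_j^2r_j^2}>0,
\]
where $W$ is the vector of Step 1 for the amplitudes $r$. So $\Sigma$ is a smooth hypersurface near $\theta^0$. The composition of its Gauss map with $r\mapsto\theta(r)$ sends $r$ to the direction of $(D_k^2r_k^2)_k$, and this is a submersion into the unit sphere. The differential of the Gauss map at $\theta^0$ is therefore surjective, hence invertible.
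\end{proof}

We need the following decay estimate \cite[Chapter VIII, \S3, Theorem 1]{St}. If a smooth hypersurface in $\R^m$ has nowhere vanishing Gaussian curvature, then the Fourier transform of a smooth compactly supported density on it is $O(|n|^{-(m-1)/2})$ as $|n|\to\infty$. Let $\mathbf e_k$ be the unit vectors of $\Z^m$.

\begin{lemma}\label{packet}
There is $N_0\geqslant3$ such that, for each $N\geqslant N_0$, there are $w:\Z^m\to\R^{2m}$ and $\eta:\Z^m\to\R$, supported in $\{|n|\leqslant3N\}$, with
\begin{gather}
w(n)=S\big(w_a(n+\mathbf e_{k(a)})\big)_a+\eta(n)\mathbf b,\label{lattice}\\
|w(0)|\geqslant1,\qquad|w(n)|\lesssim(1+|n|)^{-(m-1)/2},\qquad|\eta(n)|\lesssim N^{-(m+1)/2}.\label{decay}
\end{gather}
The constants depend neither on $N$ nor on the friction coefficients.
\end{lemma}
\begin{proof}
Let $\zeta_k$ act on functions on $\Z^m$ as the shift by $\mathbf e_k$. Then \eqref{lattice} reads $M(\zeta)w=\eta\mathbf b$. Let
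\[
u(n)=\int_\Sigma e^{in\cdot\theta}\chi_0(\theta)\,d\Sigma(\theta),
\]
where $\chi_0$ is a smooth probability density supported very close to $\theta^0$. For $m=1$ let $u(n)=e^{in\theta^0}$. By Lemma \ref{curved} and the quoted estimate,
\[
\Delta(\zeta)u=0,\qquad|u(n)|\lesssim(1+|n|)^{-(m-1)/2},\qquad\big(\adj M(\zeta)\mathbf bu\big)(0)\ne0.
\]
The entries of $M$ have real coefficients. After multiplying $u$ by a complex constant and taking the real part, we may thus assume that $u$ is real and that the last vector has norm at least one.

Let $\chi\in C_c^\infty(\R^m)$ equal one on the unit ball and vanish outside the ball of radius two. Put
\[
u_N(n)=\chi(n/N)u(n),\qquad w=\adj M(\zeta)\mathbf bu_N,\qquad\eta=\Delta(\zeta)u_N.
\]
Then \eqref{lattice} holds because $M\adj M=\Delta I$. The polynomials involved do not depend on $N$, so the claims on the supports and on $w$ hold for large $N$. Writing $\Delta(\zeta)=\sum_l\Delta_l\zeta^l$ and using $\Delta(\zeta)u=0$, we have
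\[
\eta(n)=\sum_l\Delta_l\big[\chi((n+l)/N)-\chi(n/N)\big]u(n+l).
\]
The brackets are $O(1/N)$, and for large $N$ they vanish when $|n|\leqslant N/2$. This gives the bound on $\eta$.
\end{proof}

\subsection{Construction of the controls}

Let $H_N$ be $N$, $N^{1/2}$, $\log N$ or $1$ for $m=1$, $2$, $3$ or $m\geqslant4$, respectively. Put $\bar\beta=\max_k\beta_k$.

\begin{proposition}\label{realize}
Suppose that the solutions for all $\Phi\in\mathcal U_\kappa$ take their values in a compact set $\K\subset(0,\infty)\times\R$. Let $\mathcal D$ be the supremum of $|y(t)|$ over these solutions and over $t\geqslant0$. Then
\begin{equation}\label{focus}
\mathcal D\geqslant A-C_\K\bar\beta A^2H_N\qquad\text{whenever }N\geqslant N_0\text{ and }0<A\leqslant c_6\kappa N^{(m+1)/2}.
\end{equation}
The constants $c_6,C_\K>0$ depend neither on $\kappa$ nor on the friction coefficients.
\end{proposition}
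\begin{proof}
The solutions are global by Proposition \ref{local}. Since $\bv_0=\bv_\e$, extending $R$ and $\varphi$ by zero gives solutions for all real $t$.

Take $w,\eta$ from Lemma \ref{packet}. For $n\in\N_0^m$ put $t_n=t_*-\sum_kn_kL_k$, with $t_*$ so large that $t_n>0$ for $|n|\leqslant3N$. By rational independence the $t_n$ are distinct, and only finitely many are nonnegative. Using narrow disjoint bumps, we find for each $\epsilon>0$ a smooth $\varphi$, compactly supported in $(0,\infty)$ and acting only at $v_*$, such that
\[
\varphi_{v_*}(t_n)=A\eta(n)\quad(n\in\N_0^m),\qquad\|\varphi\|_\infty\leqslant A\max|\eta|,\qquad\|\varphi\|_{L^2}\leqslant\epsilon.
\]
By \eqref{decay}, this control belongs to $\mathcal U_\kappa$ if $c_6$ is small. Below, $o(1)$ refers to $\epsilon\to0$ with all other parameters fixed. By \eqref{twosided}, $E=o(1)$ uniformly on $[0,t_*]$. By \eqref{cross}, $\int_{\mathcal C}R_{\bar a}^2\,dt=o(1)$ uniformly for characteristic segments up to time $t_*$.

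For a horizontal rest state, $f_a(R)=-\frac\delta2(R_a-R_{\bar a})$ with $0\leqslant\delta\leqslant C_\K\bar\beta|R_a-R_{\bar a}|$. For every real number $X$ we then have
\[
\sgn(R_a-X)f_a(R)\leqslant C_\K\bar\beta\,(X^2+R_{\bar a}^2).
\]
Indeed, the left-hand side is positive only if $R_a$ lies between $X$ and $R_{\bar a}$, and then $|R_a-R_{\bar a}|\leqslant|X-R_{\bar a}|$. Integration along a characteristic gives
\begin{equation}\label{track}
|z_a(t_n)-X|\leqslant|y_a(t_{n+\mathbf e_{k(a)}})-X|+C_\K\bar\beta X^2+o(1).
\end{equation}

Subtracting $A$ times \eqref{lattice} from the node condition yields
\[
y(t_n)-Aw(n)=S\big(z_a(t_n)-Aw_a(n+\mathbf e_{k(a)})\big)_a.
\]
Let $\mathcal N_j=\{n\in\N_0^m:\sum_kn_k=j\}$ and $\mathcal E_j=\big(\sum_{n\in\mathcal N_j}|y(t_n)-Aw(n)|^2\big)^{1/2}$. Use \eqref{track} with $X=Aw_a(n+\mathbf e_{k(a)})$. The matrix $S$ is orthogonal and the map $(n,a)\mapsto(n+\mathbf e_{k(a)},a)$ is injective. Minkowski's inequality therefore gives
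\[
\mathcal E_j\leqslant\mathcal E_{j+1}+C_\K\bar\beta A^2\Big(\sum_{n\in\mathcal N_{j+1}}|w(n)|^4\Big)^{1/2}+o(1).
\]
Since $\#\mathcal N_j\lesssim(1+j)^{m-1}$, the square root is $O((1+j)^{-(m-1)/2})$ by \eqref{decay}. It vanishes for $j\geqslant3mN$. Moreover, $\mathcal E_j=0$ for all $j$ beyond a bound independent of $\epsilon$, since then $t_n<0$ and $w(n)=0$ on $\mathcal N_j$. Summation over $j$ gives
\[
|y(t_*)-Aw(0)|=\mathcal E_0\leqslant C_\K\bar\beta A^2H_N+o(1).
\]
As $|w(0)|\geqslant1$, letting $\epsilon\to0$ proves \eqref{focus}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(i) The pressure $p_\e$ is constant. Let $\K$ be the closed disc of radius $p_\e/2$ about $(p_\e,0)$. If some control in $\mathcal U_\kappa$ drives the state out of $\K$, the claim holds because $\omega_m(\kappa)\leqslant1$. Otherwise apply Proposition \ref{realize} with
\[
N=N_0\kappa^{-1/2},\qquad A=\frac{\min\{c_6,(2C_\K\bar\beta)^{-1}\}}{H_N}.
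\]
This choice is allowed, since $H_NN^{(m+1)/2}\geqslant N^2\geqslant1/\kappa$ for every $m$. We obtain $\mathcal D\geqslant A/2\gtrsim\omega_m(\kappa)$. The claim follows from $|y(t)|\lesssim\|\bv(t)-\bv_\e\|_\infty$.

(ii) States with values in $\K$ satisfy $|y|\leqslant\mathcal D_\K$, with a bound $\mathcal D_\K$ that is independent of the friction. Put $A=\mathcal D_\K+2$, and choose $\lambda_\K$ so small that $C_\K\bar\beta A^2\leqslant1$. Given $\kappa>0$, take $N$ so large that the condition in \eqref{focus} holds. If no solution left $\K$, then \eqref{focus} with $H_N=1$ would give $\mathcal D_\K\geqslant\mathcal D_\K+1$, a contradiction.
\end{proof}

\end{document}
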